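# The number of solutions of lexicographic quasiequilibrium problems under all total orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

We let the order of a lexicographic quasiequilibrium problem range over all total vector orders that extend the componentwise order of $\mathbb R^n$, $n\ge2$, and count the solutions that occur. Suppose that the bifunction is affine in the test variable, that the test set is given by $m$ affine inequalities which may depend on the decision variable, and that each criterion alone has at most one solution on each face. Then all these orders together produce at most $c_n^m$ solutions, where $c_n\in(1,2)$ solves $c(c-1)^{n-1}=1$. For two criteria, $c_2$ is the golden ratio. For every $n$ the base $c_n$ is optimal, already for gradients of smooth strongly convex functions on $\mathbb R^m_+$. For such gradients the maximum number of solutions equals $\binom m{\lfloor m/2\rfloor}$ exactly when $n>\lfloor m/2\rfloor$. We also obtain the exact growth rate of the number of corners of a differentiable convex Pareto front over a polyhedron. If, in addition to the assumptions above, weighted scalar problems have at most one solution, then solvability for all these orders is equivalent to solvability for the closed cone $\mathbb R^n_+$.

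**Keywords:** lexicographic quasiequilibrium problem; total order; number of solutions; strong solution; Pareto front

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] covers optimization, variational inequalities and complementarity in a single model. When several criteria are ranked by priority, one is led to the lexicographic order. Its cone is not closed, and even a matrix game with lexicographic payoffs may have no equilibrium [2]. Bianchi *et al.* [3, 4] obtained existence results through sequential problems. Anh *et al.* [5] studied the continuity of solution maps. Wangkeeree *et al.* [6] treated the quasiequilibrium model with two constraint maps.

These results concern one fixed order. Two remarks in [6, Section 2] suggest varying it. The first is that each orthogonal basis determines a total order; see also [7]. The second is that a solution for a closed cone contained in the lexicographic cone is a lexicographic solution, which gives a way of proving existence. A decision maker who agrees only that larger values of each criterion are better can still choose among a continuum of total orders. We therefore ask:

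*How many points are lexicographic solutions for at least one of these orders? If every such order has a solution, must the problem for the closed cone have one?*

For lexicographic minimization of convex functions, one usually gets a continuum of points and a negative answer to the second question. The situation is different when the bifunction is affine in the test variable and the test set is polyhedral, as in complementarity problems and obstacle-type quasivariational inequalities. Let $\Sigma$ be the set of all points in question, $m$ the number of inequalities and $n\geq2$ the number of criteria. Let $c_n$ be the root in $(1,2)$ of
$$c(c-1)^{n-1}=1 .$$
Thus $c_2=1.618\ldots$, $c_3=1.754\ldots$, $c_4=1.819\ldots$, and $c_n\uparrow2$. We prove the following.

- If each criterion alone has at most one solution on each face, then $|\Sigma|\le c_n^m$ (Theorem 3.2). No continuity is needed, and the dimension of the space plays no role.
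- For each fixed $n$, gradients of smooth strongly convex functions on $\mathbb R^m_+$ attain $|\Sigma|=c_n^{m-o(m)}$ (Theorem 4.4).
- For strictly pseudomonotone criteria on a fixed polyhedron, $|\Sigma|\le\binom m{\lfloor m/2\rfloor}$. Equality is possible exactly when $n>\lfloor m/2\rfloor$ (Theorems 3.3 and 4.6).
- If uniqueness holds on faces and for weighted sums of the criteria, then the second question has a positive answer (Theorem 5.1).

We know of no earlier study of $\Sigma$. The nearest results are of three kinds.

First, the Pareto solutions of a strongly monotone vector variational inequality form a connected set [8], and Hieu [9] studied the number of components in the monotone affine case.

Second, Dybvig [10] showed that at a kink of the mean-variance frontier without short sales, all assets held have the same expected return. This is an instance of the mechanism in Lemma 3.1.

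Third, for linear objectives on a polytope, the corners of the Pareto front are images of vertices. McMullen's upper bound theorem [11] bounds the number of vertices by the Fibonacci number $F_{m+1}$, which has order $c_2^m$; see Burton [12]. Corollaries 3.4 and 4.7 show that the same exponential bound holds for any two differentiable convex objectives, and that it fails for three. They give the correct base for every $n$.

Our proofs borrow several ideas. The upper bound uses the random-subset argument behind Tuza's set-pair inequality [13]. Set pairs were applied to the upper bound theorem by Alon and Kalai [14]. The lower bound uses blocks that can be decoded in several directions, an idea due to Gargano, Körner and Vaccaro [15]. Convex functions are recovered from finite data as in Afriat [16] and Chiappori and Rochet [17]. The main new step is to turn the combinatorial separation of the blocks into separation by gradients of $n$ convex functions at once (Lemmas 4.2 and 4.3).

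Section 2 states the problem and the hypotheses. Section 3 proves the upper bounds and gives examples on the role of the assumptions. Section 4 proves sharpness. Section 5 treats solvability for all orders and a consequence for parametric problems.

## 2 Preliminaries

Throughout, $n\ge2$, $m\geq1$ and $I_n=\{1,\dots,n\}$. We write $\mathbf 1=(1,\dots,1)$ and $\Delta=\{w\in\mathbb R^n_+:\sum_iw_i=1\}$.

**Definition 2.1** A convex cone $T\subseteq\mathbb R^n$ is *total* if $T\cap(-T)=\{0\}$ and $T\cup(-T)=\mathbb R^n$. A total cone is *admissible* if it contains $\mathbb R^n_+$.

The total cones are exactly the lexicographic cones of the ordered orthonormal bases of $\mathbb R^n$ [7]. For an admissible $T$, the first basis vector is a positive multiple of some $w\in\Delta$, which we call the *leading weight* of $T$. It satisfies
$$\{z:\langle w,z\rangle>0\}\subseteq T\subseteq\{z:\langle w,z\rangle\ge0\}.$$
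Conversely, if all coordinates of $w$ are positive, every orthonormal basis starting with $w/\|w\|$ gives an admissible cone.

Let $X$ be a real vector space and $A\subseteq X$ a nonempty set. The following assumptions are in force, except in examples where we explicitly drop one of them.

- The map $f=(f_1,\dots,f_n):A\times X\to\mathbb R^n$ is affine in its second variable, and $f(x,x)=0$.
- $K_2(x)=\{y\in X:g_j(x,y)\ge0,\ j\in I_m\}$, where each $g_j(x,\cdot)$ is affine.
- $K_1:A\to2^X$ is any map with $K_1(x)\subseteq K_2(x)$.

Put $E=\{x\in A:x\in K_1(x)\}$. For a total cone $T$, the generalized lexicographic quasiequilibrium problem of [6] is
$$(\mathrm{GLQEP}_T)\qquad\text{find }x\in E\text{ such that }f(x,y)\in T\text{ for all }y\in K_2(x).$$
The parameter is omitted until Corollary 5.2. We denote the solution set by $S(T)$ and put
$$\Sigma=\bigcup\{S(T):T\text{ admissible}\}.$$
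Replacing $T$ by $\mathbb R^n_+$ gives the closed-cone problem (GQEP) of [6]. Its solutions are called *strong*. We shall often use the following consequence of the description of admissible cones.

**Remark 2.2** Let $x\in E$ and $w\in\operatorname{int}\mathbb R^n_+$. If every $y\in K_2(x)$ satisfies $f(x,y)=0$ or $\langle w,f(x,y)\rangle>0$, then $x\in\Sigma$.

For $H\subseteq I_m$, $i\in I_n$ and $x\in E$, define
$$K^H(x)=\{y\in K_2(x):g_j(x,y)=0\text{ for all }j\notin H\},$$
$$S_i^H=\{x\in E:x\in K^H(x),\ f_i(x,y)\ge0\text{ for all }y\in K^H(x)\},$$
$$W(x)=\{w\in\Delta:\langle w,f(x,y)\rangle\ge0\text{ for all }y\in K_2(x)\}.$$
We use two uniqueness conditions, both of which concern scalar problems only.

**(U1)** Every $S_i^H$ has at most one element.

**(U2)** The sets $W(x)$, $x\in E$, are pairwise disjoint.

Condition (U1) is analogous to the unique sink property in linear complementarity [18].

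We say that *the polyhedron is fixed* if the $g_j$ do not depend on $x$. We then write $g_j(y)$, $K$ and $K^H$. The bifunction $f_i$ is *strictly monotone* if $f_i(x,x')+f_i(x',x)<0$ for distinct $x,x'\in E$. It is *strictly pseudomonotone* if, for such points, $f_i(x,x')\ge0$ implies $f_i(x',x)<0$.

**Lemma 2.3**

(i) *Let the polyhedron be fixed. If all $f_i$ are strictly pseudomonotone, then* (U1) *holds. If they are strictly monotone, then* (U1) *and* (U2) *hold.*

(ii) *Let $X=\mathbb R^m$, $g_j(x,y)=y_j-h_j(x)$ and $f_i(x,y)=\langle F_i(x),y-x\rangle$. Suppose that, for all $i$ and all distinct $x,x'\in E$,*
$$\langle F_i(x)-F_i(x'),(x-h(x))-(x'-h(x'))\rangle>0.$$
*Then* (U1) *and* (U2) *hold.*

*Proof* (i) Two points $x,x'\in S_i^H$ satisfy $f_i(x,x')\ge0$ and $f_i(x',x)\ge0$, so they coincide. In the strictly monotone case the same argument applies to $\langle w,f\rangle$ on $K$.

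(ii) Let $x,x'\in S_i^H$, and put $s=x-h(x)$ and $s'=x'-h(x')$. Since $h(x)+s'\in K^H(x)$, we have $\langle F_i(x),s'-s\rangle\ge0$. Symmetrically, $\langle F_i(x'),s-s'\rangle\ge0$. Adding these gives $x=x'$. For (U2), use $\sum_iw_iF_i$ and $H=I_m$. □

The inequality in (ii) holds, for example, if each $F_i$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, and $h$ is $\gamma$-Lipschitz with $\beta\gamma<\alpha$.

We also need two classical results.

**Lemma 2.4** (Sperner; see [19]) *A family of subsets of $I_m$, none containing another, has at most $\binom m{\lfloor m/2\rfloor}$ members. Equality holds only for the family of all $r$-subsets with $r\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$.*

**Lemma 2.5** (see [20]) *For $m>2k\geq2$, the dual of the cyclic polytope of dimension $2k$ with $m$ vertices is a simple polytope with $m$ facets and $\frac m{m-k}\binom{m-k}k$ vertices.*

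## 3 The finiteness of $\Sigma$

For $x\in E$, let $P(x)=\{j\in I_m:g_j(x,x)>0\}$ be the set of inactive constraints. We first show that at a point of $\Sigma$, every criterion is a combination of the active constraints.

**Lemma 3.1** *For each $x\in\Sigma$ there are vectors $\mu_j(x)\in\mathbb R^n$, $j\notin P(x)$, each having at least one nonnegative coordinate, such that*
$$f(x,y)=\sum_{j\notin P(x)}g_j(x,y)\,\mu_j(x)\qquad\text{for all }y\in X.\tag{3.1}$$
*Put $B_i(x)=\{j\notin P(x):\mu_j(x)_i<0\}$. Then*
$$P(x)\subseteq H\ \text{ and }\ H\cap B_i(x)=\emptyset\quad\Longrightarrow\quad x\in S_i^H.\tag{3.2}$$

*Proof* Let $x\in S(T)$, where $T$ is admissible with leading weight $w$. The maps $\Phi(v)=f(x,x+v)$ and $a_j(v)=g_j(x,x+v)$, $j\notin P(x)$, are linear. If all $a_j(v)\ge0$, then $x+tv\in K_2(x)$ for small $t>0$, and hence $\Phi(v)\in T$.

In particular, if all $a_j(v)=0$, then $\Phi(v)\in T\cap(-T)=\{0\}$. Therefore $\Phi=\sum_ja_j\tilde\mu_j$ for some $\tilde\mu_j\in\mathbb R^n$. Farkas' lemma also gives $\langle w,\Phi\rangle=\sum_j\nu_ja_j$ with $\nu_j\ge0$. Set
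$$\mu_j(x)=\tilde\mu_j+(\nu_j-\langle w,\tilde\mu_j\rangle)\mathbf 1 .$$
Then $\sum_ja_j\mu_j(x)=\Phi$, which is (3.1). Moreover $\langle w,\mu_j(x)\rangle=\nu_j\ge0$, so $\mu_j(x)$ has a nonnegative coordinate.

Let $H$ be as in (3.2). Then $x\in K^H(x)$. For $y\in K^H(x)$, only indices $j\in H$ contribute to (3.1), and for these $\mu_j(x)_i\ge0$. Hence $f_i(x,y)\ge0$. □

We can now prove the main upper bound.

**Theorem 3.2** *If every $S_i^H$ has at most $\kappa$ elements, then $|\Sigma|\le\kappa c_n^m$. In particular,* (U1) *implies*
$$|\Sigma|\le c_n^m .$$

*Proof* Put $p=1/c_n$ and $q=1-p$. The equation defining $c_n$ says that
$$q^{n-1}=p^n.\tag{3.3}$$
Let $\Sigma_0\subseteq\Sigma$ be finite. Choose $H$ at random, including each $j\in I_m$ independently with probability $p$. By (3.2), a point $x\in\Sigma_0$ belongs to $S_i^H$ with probability at least $p^{|P(x)|}q^{|B_i(x)|}$. Taking the expectation of $|\Sigma_0\cap S_i^H|$ gives
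$$\sum_{x\in\Sigma_0}p^{|P(x)|}q^{|B_i(x)|}\le\kappa\qquad(i\in I_n).\tag{3.4}$$
Each $j\notin P(x)$ lies in at most $n-1$ of the sets $B_i(x)$. Hence $\sum_i|B_i(x)|\le(n-1)(m-|P(x)|)$. The arithmetic-geometric mean inequality and (3.3) yield
$$\frac1n\sum_{i=1}^np^{|P(x)|}q^{|B_i(x)|}\ge p^{|P(x)|}q^{\frac{n-1}n(m-|P(x)|)}=p^m .$$
Averaging (3.4) over $i$, we obtain $|\Sigma_0|\,p^m\le\kappa$. Since $\Sigma_0$ was arbitrary, the theorem follows. □

When there are many criteria, the next bound is better.

**Theorem 3.3** *Let the polyhedron be fixed and all $f_i$ strictly pseudomonotone. Then $|\Sigma|\le\binom m{\lfloor m/2\rfloor}$. If equality holds, then $n\ge\lfloor m/2\rfloor+1$.*

*Proof* Suppose that $x,x'\in\Sigma$ are distinct and $P(x)\subseteq P(x')$. By (3.1), $f(x',x)=0$. Hence $f_i(x,x')<0$ for every $i$, and $f(x,x')$ lies in no admissible cone. This contradicts $x\in\Sigma$. So the sets $P(x)$ are distinct and none contains another, and Lemma 2.4 gives the bound.

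For $m=1$ the last assertion is trivial. Let $m\ge2$ and suppose that equality holds. Then the sets $P(x)$ are all the $r$-subsets of $I_m$, for some $r$ with $\lfloor m/2\rfloor\le r<m$. Fix $H$ with $|H|=r+1$. For $j\in H$, let $x^j\in\Sigma$ satisfy $P(x^j)=H\setminus\{j\}$. Some coordinate $i$ of $\mu_j(x^j)$ is nonnegative, so $x^j\in S_i^H$ by (3.2). Condition (U1) holds by Lemma 2.3, so different $j$ require different $i$. Thus $n\ge r+1$. □

Let $\varphi=(\varphi_1,\dots,\varphi_n)$ have convex components, and let $K\subseteq\mathbb R^d$ be a polyhedron. For $x\in K$, call $\varphi(x)$ a *corner* of the Pareto front if $x$ minimizes $\langle w,\varphi\rangle$ on $K$ for all $w$ in a nonempty open subset of $\mathbb R^n_+$ (open in $\mathbb R^n$). For $n=2$, the corners include all kinks of the efficient frontier.

**Corollary 3.4** *If $\varphi_1,\dots,\varphi_n:\mathbb R^d\to\mathbb R$ are convex and differentiable, and $K$ is given by $m$ affine inequalities, then the Pareto front has at most $c_n^m$ corners.*

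*Proof* Let $\varphi(x^1),\dots,\varphi(x^N)$ be distinct corners. Choose $w^k\in\operatorname{int}\mathbb R^n_+$ in the open set belonging to $x^k$. Take a basis $\omega^1,\dots,\omega^n\in\mathbb R^n_+$ close to the standard basis, so that all coordinates of each $w^k$ in this basis are positive. We can also arrange that each $\langle\omega^i,\cdot\rangle$ takes distinct values at the $N$ corners.

After replacing $\varphi_i$ by $\langle\omega^i,\varphi\rangle$, we may therefore assume that each $\varphi_i$ takes distinct values at $x^1,\dots,x^N$. Put
$$K_1\equiv\{x^1,\dots,x^N\},\qquad K_2\equiv K,\qquad f_i(x,y)=\langle\nabla\varphi_i(x),y-x\rangle .$$
For $y\in K$, we have $\langle w,f(x^k,y)\rangle\ge0$ for all $w$ near $w^k$. Thus $f(x^k,y)=0$ or $\langle w^k,f(x^k,y)\rangle>0$, and $x^k\in\Sigma$ by Remark 2.2. Every point of $S_i^H$ minimizes $\varphi_i$ on $K^H$, so (U1) holds. Theorem 3.2 gives $N\le c_n^m$. □

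The case $f\equiv0$ shows that some uniqueness condition is needed. The following examples concern the other assumptions. In each of them, $K_1=K_2=K$ and the criteria are strictly monotone.

**Example 3.5** (The test set must be polyhedral) Let $K$ be the closed unit disc and $f_i(x,y)=\langle x-2e_i,y-x\rangle$, $i=1,2$. For $w\in\Delta$ and $x=w/\|w\|$, we have
$$\langle w,f(x,y)\rangle=(2\|w\|-1)(1-\langle x,y\rangle)>0\qquad(y\in K\setminus\{x\}).$$
Hence $\Sigma$ is a quarter circle. Every admissible order has a solution, but there is no strong solution.

**Example 3.6** (Convexity in $y$ cannot replace affinity) Let $K=[0,1]$ and
$$f_1(x,y)=2x(y-x)+\tfrac12(y-x)^2,\qquad f_2(x,y)=2(x-1)(y-x)+\tfrac12(y-x)^2 .$$
For $w\in\Delta$ and $x=w_2$, we get $\langle w,f(x,y)\rangle=\frac12(y-x)^2$. So $\Sigma\supseteq(0,1)$.

**Example 3.7** (The orders must be admissible) Let $K=\mathbb R^m_+$ and $f_i(x,y)=\langle x-\mathbf 1,y-x\rangle$ for all $i$. For $x\in\{0,1\}^m$,
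$$f(x,y)=-\Big(\sum_{j:\,x_j=0}y_j\Big)\mathbf 1 .$$
All $2^m$ of these points are solutions for any total cone containing $-\mathbf 1$.

## 4 The sharpness of the bounds

A *gradient problem* is one with $A=X=\mathbb R^m$, $K_1=K_2=\mathbb R^m_+$ and $f_i(x,y)=\langle\nabla\varphi_i(x),y-x\rangle$, where the $\varphi_i$ are strongly convex and of class $C^\infty$. Let $N(m,n)$ be the largest value of $|\Sigma|$ among gradient problems. Both Theorem 3.2 and Theorem 3.3 apply to them.

The first lemma reduces the construction of gradient problems to finite data.

**Lemma 4.1** *Let $\Omega$ be a nonempty finite set with linear orders $\prec_1,\dots,\prec_n$. For $\alpha\in\Omega$, let $x^\alpha\in\mathbb R^m_+$ have support $P_\alpha$, and let $G_1^\alpha,\dots,G_n^\alpha\in\mathbb R^m$. Assume that*

(i) *$G_i^\alpha(j)=0$ for $j\in P_\alpha$ and all $i$, while $\sum_iG_i^\alpha(j)>0$ for $j\notin P_\alpha$;*

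(ii) *$\langle G_i^\alpha,x^\beta\rangle<0$ whenever $\beta\prec_i\alpha$.*

*Then there is a gradient problem in which the $x^\alpha$ are distinct points of $\Sigma$ and the $\varphi(x^\alpha)$ are distinct corners.*

*Proof* By (i), $\langle G_i^\alpha,x^\alpha\rangle=0$, so (ii) shows that the points are distinct. Fix $i$. We choose $v_\alpha\in\mathbb R$ and $\rho_{i\alpha}>0$ such that
$$v_\beta>v_\alpha+\rho_{i\alpha}\langle G_i^\alpha,x^\beta-x^\alpha\rangle\qquad(\alpha\ne\beta).\tag{4.1}$$
Proceed along $\prec_i$. At $\alpha$, first take $v_\alpha$ larger than $v_\beta+\rho_{i\beta}\langle G_i^\beta,x^\alpha\rangle$ for all $\beta\prec_i\alpha$. Then take $\rho_{i\alpha}$ so large that (4.1) holds for all $\beta\prec_i\alpha$. This is possible by (ii).

For $\varepsilon>0$, put
$$q_\alpha(x)=v_\alpha+\rho_{i\alpha}\langle G_i^\alpha,x-x^\alpha\rangle+\varepsilon\|x-x^\alpha\|^2 .$$
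The function $\max_\alpha q_\alpha$ is strongly convex. For small $\varepsilon$, it coincides with $q_\alpha$ near $x^\alpha$, by (4.1). Let $\varphi_i$ be its convolution with an even $C^\infty$ probability density of sufficiently small support. Then $\varphi_i$ is smooth and strongly convex, and it differs from $q_\alpha$ by a constant near $x^\alpha$. Thus $\nabla\varphi_i(x^\alpha)=\rho_{i\alpha}G_i^\alpha$.

Fix $\alpha$ and take $w_i=1/\rho_{i\alpha}$. By (i), the vector $\sum_iw_i\nabla\varphi_i(x^\alpha)$ vanishes on $P_\alpha$ and is positive elsewhere. So $\langle w,f(x^\alpha,y)\rangle>0$ for $y\in\mathbb R^m_+$, unless $y$ is supported in $P_\alpha$. In that case $f(x^\alpha,y)=0$. Remark 2.2 gives $x^\alpha\in\Sigma$.

The same sign pattern holds for all weights near $w$. Hence $x^\alpha$ is the unique minimizer of the corresponding weighted sums on $\mathbb R^m_+$, which proves the assertion about corners. □

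We next encode such data by words. A *word* is an element $\alpha\in\{*,1,\dots,n\}^m$. The symbols $1,\dots,n$ are called *labels*, and $P_\alpha=\{j:\alpha_j=*\}$. A label indicates the one criterion whose derivative in that coordinate will be positive.

**Lemma 4.2** *Let $\Omega$ be a nonempty set of words with linear orders $\prec_1,\dots,\prec_n$, and let $z^\alpha\in\mathbb R^m$ for $\alpha\in\Omega$. Suppose that, for all distinct $\alpha,\beta\in\Omega$, the set $P_\beta\setminus P_\alpha$ is nonempty, and that every maximizer $j$ of $z_j^\beta-z_j^\alpha$ on this set satisfies*
$$\alpha\prec_i\beta\quad\text{for }i=\alpha_j.\tag{4.2}$$
*Then data as in Lemma 4.1 exist for $\Omega$. In particular, $N(m,n)\ge|\Omega|$.*

*Proof* For $M>1$, set $x_j^\alpha=M^{z_j^\alpha}$ on $P_\alpha$ and $x^\alpha_j=0$ elsewhere. Set
$$G_i^\alpha(j)=\begin{cases}0,&\alpha_j=*,\\ nM^{-z_j^\alpha},&\alpha_j=i,\\ -M^{-z_j^\alpha},&\text{otherwise.}\end{cases}$$
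For $j\notin P_\alpha$, the sum over $i$ equals $M^{-z_j^\alpha}>0$. So condition (i) of Lemma 4.1 holds.

Let $\beta\prec_i\alpha$. The number $\langle G_i^\alpha,x^\beta\rangle$ is a sum over $j\in P_\beta\setminus P_\alpha$ of the powers $M^{z_j^\beta-z_j^\alpha}$. The coefficient is $n$ if $\alpha_j=i$, and $-1$ otherwise. By (4.2), all terms with the largest exponent have coefficient $-1$. Hence condition (ii) holds for large $M$. □

The next lemma constructs the orders and the exponents from a purely combinatorial property.

**Lemma 4.3** *Let $\Omega$ be a nonempty set of words, and let $<_1,\dots,<_n$ be linear orders on the set of positions $I_m$. Assume that, for all distinct $\alpha,\beta\in\Omega$,*

(i) *at the smallest position where $\alpha$ and $\beta$ differ, one of them has $*$;*

(ii) *$P_\beta\setminus P_\alpha\ne\emptyset$ and, for each $i$, the $<_i$-first element $j$ of this set satisfies $\alpha_j\ne i$.*

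*Then the hypothesis of Lemma 4.2 can be satisfied for $\Omega$.*

*Proof* For each $i$, order the alphabet so that $i$ comes first, $*$ second, and the remaining labels afterwards. Let $\prec_i$ be the resulting dictionary order on $\Omega$, with positions read in the usual order $1,\dots,m$.

For $k\in I_m$, put $\theta^{k,*}=0\in\mathbb R^m$. For a label $i$, choose $\theta^{k,i}\in\mathbb R^m$ with pairwise distinct coordinates, such that coordinate $k$ is the smallest and the other coordinates decrease along $<_i$. Define
$$z^\alpha=\sum_{k=1}^m\varepsilon^k\,\theta^{k,\alpha_k}.$$
Let $\alpha\neq\beta$ first differ at position $k$. As $\varepsilon\downarrow0$,
$$\varepsilon^{-k}(z^\beta-z^\alpha)\longrightarrow\theta^{k,\beta_k}-\theta^{k,\alpha_k}.$$
By (i), this limit is $\pm\theta^{k,i}$ for some label $i$, so its coordinates are distinct. Fix $\varepsilon$ so small that, for every pair, the coordinates of $z^\beta-z^\alpha$ are ordered as those of the limit. There are two cases.

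*Case 1: $\alpha_k=i$ and $\beta_k=*$.* The limit is $-\theta^{k,i}$, whose largest coordinate is $k$, and $k\in P_\beta\setminus P_\alpha$. So the maximizer is $k$. We have $\alpha\prec_i\beta$, because $i$ precedes $*$ in the alphabet of $\prec_i$.

*Case 2: $\alpha_k=*$ and $\beta_k=i$.* The limit is $\theta^{k,i}$, and $k\notin P_\beta\setminus P_\alpha$. So the maximizer is the $<_i$-first element $j$ of $P_\beta\setminus P_\alpha$. By (ii), the label $i'=\alpha_j$ differs from $i$. In the alphabet of $\prec_{i'}$, the symbol $*$ precedes $i$. Hence $\alpha\prec_{i'}\beta$.

In both cases (4.2) holds. □

We are ready to determine the growth rate.

**Theorem 4.4** *For every $n\ge2$, we have $N(m,n)\le c_n^m$ for all $m$, and*
$$\lim_{m\to\infty}N(m,n)^{1/m}=c_n .$$

*Proof* The upper bound is Theorem 3.2. For the lower bound, we construct large sets of words satisfying Lemma 4.3.

*Step 1: tiles.* Fix integers $r,s\ge1$ and put $b=r+ns$. A *tile* is a word of length $b$ containing $r$ stars and $s$ copies of each label. Its *$i$-trace* consists of two items: the set of positions carrying the label $i$, and the word left after deleting all stars and all labels $i$.

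A tile with a given $i$-trace is specified by choosing the positions of its stars among the $b-s$ remaining positions. So each $i$-trace belongs to exactly
$$R=\binom{r+(n-1)s}{r}$$
tiles. The number $D$ of $i$-traces does not depend on $i$, and there are $DR$ tiles.

Two distinct tiles with the same $i$-trace have the following properties.

(a) Each has a star at some position where the other has a label. At every such position, that label is not $i$.

(b) At their first differing position, one of them has a star.

Indeed, their star sets are distinct and have the same size, and their labels $i$ occupy the same positions. This proves (a). At the first differing position neither has the label $i$. If both had labels there, both would equal the next letter of the common remaining word, which is impossible. This proves (b).

Number the $i$-traces by the elements of $\mathbb Z/D\mathbb Z$. Write $\tau_i(\cdot)$ for the number of the $i$-trace of a tile.

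*Step 2: arrays.* Let $h\ge1$ and $Q=\{1,\dots,h\}^n$. An *array* $\alpha$ assigns a tile $\alpha(t)$ to each cell $t\in Q$. For $u\in\{0,\dots,h\}^n$, define the check sum
$$\sigma_u(\alpha)=\sum_{i:\ u+e_i\in Q}\tau_i\big(\alpha(u+e_i)\big)\in\mathbb Z/D\mathbb Z .$$
By the pigeonhole principle, there is a set $\Omega$ of arrays with identical check sums such that
$$|\Omega|\ge(DR)^{h^n}D^{-(h+1)^n}.\tag{4.3}$$

For each $i$, order the cells linearly so that the coordinate $t_i$ is nondecreasing. Order the $bh^n$ positions of an array first by cell and then by their place in the tile. Call this order $<_i$. Listing positions according to $<_1$ turns arrays into words of length $bh^n$.

Let $\alpha,\beta\in\Omega$ be distinct. Fix $i$, and let $t$ be the first cell in the $i$th order at which they differ. Put $u=t-e_i$. For $i'\ne i$, the cell $u+e_{i'}$, if it lies in $Q$, has $i$th coordinate $t_i-1$. It therefore precedes $t$, and the two arrays agree there. The equality $\sigma_u(\alpha)=\sigma_u(\beta)$ now gives
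$$\tau_i(\alpha(t))=\tau_i(\beta(t)).$$
By (a), the $<_i$-first element of $P_\beta\setminus P_\alpha$ exists, lies in the cell $t$, and does not carry the label $i$ in $\alpha$. This is condition (ii) of Lemma 4.3. Taking $i=1$ and using (b) gives condition (i).

Appending stars to all words preserves both conditions. Hence $N(m,n)\ge|\Omega|$ whenever $m\ge bh^n$.

*Step 3: the rate.* Keep $r,s$ fixed, and take the largest $h$ with $bh^n\le m$. Since $(h+1)^n-h^n=o(h^n)$, inequality (4.3) yields
$$\liminf_{m\to\infty}\frac{\log N(m,n)}m\ge\frac{\log R}{b}.\tag{4.4}$$
Let $p,q$ be as in (3.3). Choose $r=\lceil(n-1)sp/q\rceil$ and let $s\to\infty$. Then $r/(r+(n-1)s)\to p$, so Stirling's formula gives
$$\log\big(R\,p^rq^{(n-1)s}\big)=o(s).$$
By (3.3), $p^rq^{(n-1)s}=p^b$. Thus the right-hand side of (4.4) tends to $\log(1/p)=\log c_n$. □

For two criteria, polytopes give a more precise estimate.

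**Proposition 4.5** *$N(m,2)$ is at least the number of vertices of any simple polytope with $m$ facets. Consequently, there is a constant $\delta>0$ such that, for all $m$,*
$$\frac{\delta}{\sqrt m}\Big(\frac{1+\sqrt5}2\Big)^m\le N(m,2)\le\Big(\frac{1+\sqrt5}2\Big)^m .$$

*Proof* Let the polytope be $\{u:s_j(u)\ge0,\ j\in I_m\}$, with one affine function $s_j$ for each facet. Let $\Omega$ be its vertex set, and let $\ell$ be a linear function that is injective on $\Omega$. At a vertex $\alpha$, the active functions $s_j$ form a system of affine coordinates. Hence
$$\ell(u)-\ell(\alpha)=\sum_j\gamma_j^\alpha s_j(u),$$
where $\gamma^\alpha$ is supported on the active set. Let $\chi^\alpha$ be the indicator vector of that set, and put
$$x^\alpha=(s_j(\alpha))_{j\in I_m},\qquad G_1^\alpha=\gamma^\alpha+\varepsilon\chi^\alpha,\qquad G_2^\alpha=-\gamma^\alpha+\varepsilon\chi^\alpha .$$
Let $\prec_1$ and $\prec_2$ order the vertices by increasing and by decreasing $\ell$, respectively. Since $\langle\gamma^\alpha,x^\beta\rangle=\ell(\beta)-\ell(\alpha)$, Lemma 4.1 applies for small $\varepsilon>0$.

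For large $m$, use Lemma 2.5 with $k=\lfloor(5-\sqrt5)m/10\rfloor$. Stirling's formula gives the lower estimate. The finitely many remaining $m$ are absorbed into $\delta$, since $N(m,2)\geq1$. □

At the other extreme, the maximum can be found exactly.

**Theorem 4.6** *$N(m,n)=\binom m{\lfloor m/2\rfloor}$ if and only if $n\ge\lfloor m/2\rfloor+1$.*

*Proof* In view of Theorem 3.3, only a construction is needed. Put $r=\lfloor m/2\rfloor$ and let $n\ge r+1$. To each $r$-set $P=\{a_1<\dots<a_r\}\subseteq I_m$, associate the word $\alpha$ with stars on $P$ and with
$$\alpha_j=1+|\{a\in P:a<j\}|\qquad(j\notin P).$$
Put $z_j^\alpha=0$ on $P$ and $z_j^\alpha=j$ elsewhere, and set $a_{r+1}=m+1$. For $i\le r+1$, let $\prec_i$ order the words lexicographically by the key
$$(a_1,\dots,a_{i-1},-a_i),$$
breaking ties arbitrarily. The remaining orders are arbitrary.

Let $\beta$ correspond to $P'=\{a_1'<\dots<a_r'\}\ne P$. The maximizer in Lemma 4.2 is $j=\min(P'\setminus P)$. Put $i=\alpha_j$. The elements of $P'$ smaller than $j$ all belong to $\{a_1,\dots,a_{i-1}\}$.

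If they form this whole set, then $a_t'=a_t$ for $t<i$, and $a_i'=j<a_i$. Otherwise, let $a_t$ be the smallest missing element. Then $t<i$, the first $t-1$ elements of $P$ and $P'$ agree, and $a_t'>a_t$. In either case the key of $\beta$ is larger, so $\alpha\prec_i\beta$. Lemma 4.2 gives $N(m,n)\ge\binom mr$. □

**Corollary 4.7** *Fix $n\ge2$. The largest number of corners of the Pareto front of $n$ differentiable convex functions, over a polyhedron given by $m$ affine inequalities in any finite dimension, is $c_n^{m-o(m)}$ as $m\to\infty$. This rate is attained by smooth strongly convex functions on $\mathbb R^m_+$.*

*Proof* The upper bound is Corollary 3.4. The problems in Theorem 4.4 are obtained from Lemma 4.1, so the solutions constructed there give distinct corners. □

## 5 The solvability for all total orders

A strong solution solves $(\mathrm{GLQEP}_T)$ for every admissible $T$. The finiteness of $\Sigma$ gives a converse.

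**Theorem 5.1** *Assume* (U1) *and* (U2). *Then exactly one of the following holds.*

(i) *There is a strong solution $x^*$, and $S(T)=\{x^*\}$ for every admissible $T$.*

(ii) *There is a nonempty relatively open set $O\subseteq\Delta$ such that $S(T)=\emptyset$ for every admissible $T$ whose leading weight lies in $O$.*

*In particular, the problem is solvable for every admissible order if and only if it has a strong solution.*

*Proof* The sets $W(x)$, $x\in\Sigma$, are closed and pairwise disjoint. By Theorem 3.2, there are finitely many of them. If $x\in S(T)$, then $W(x)$ contains the leading weight of $T$. So (ii) holds if the relatively open set
$$O=\Delta\setminus\bigcup_{x\in\Sigma}W(x)$$
is nonempty.

If $O=\emptyset$, the connectedness of $\Delta$ forces $W(x^*)=\Delta$ for some $x^*\in\Sigma$. Then $x^*$ is a strong solution. By (U2), $W(x)=\emptyset$ for every other $x\in E$, and (i) follows.

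The alternatives exclude each other, since every nonempty relatively open subset of $\Delta$ contains a weight with positive coordinates. □

The closedness theorem in [6, Theorem 3.2] assumes lower semicontinuity of the map of ties
$$Z(x,\lambda)=\{y\in K_2(x,\lambda):f_1(x,y,\lambda)=0\}.$$
In our setting, this hypothesis is unnecessary along problems that are solvable for all admissible orders.

**Corollary 5.2** *Let $X=\mathbb R^d$, and let the data depend on a parameter $\lambda$ in a metric space. Assume that*

(i) (U1) *and* (U2) *hold for every $\lambda$;*

(ii) *$f$ is jointly continuous, and $K_2$ is lower semicontinuous at each point of $E(\bar\lambda)\times\{\bar\lambda\}$;*

(iii) *$E$ is upper semicontinuous at $\bar\lambda$, and $E(\bar\lambda)$ is compact.*

*Let $\lambda_k\to\bar\lambda$, and suppose that the problem at each $\lambda_k$ is solvable for every admissible order. Then so is the problem at $\bar\lambda$. The solutions are unique and independent of the order, and those at $\lambda_k$ converge to the one at $\bar\lambda$.*

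*Proof* By Theorem 5.1, the solution $x_k$ at $\lambda_k$ is unique and strong. By (iii), every subsequence of $(x_k)$ has a further subsequence converging to some $x\in E(\bar\lambda)$.

Given $y\in K_2(x,\bar\lambda)$, choose $y_k\in K_2(x_k,\lambda_k)$ tending to $y$ along this subsequence. Passing to the limit in $f(x_k,y_k,\lambda_k)\in\mathbb R^n_+$ shows that $x$ is a strong solution at $\bar\lambda$. By Theorem 5.1, it is the only solution there for any admissible order. Hence the whole sequence converges to $x$. □

Example 3.5 shows that Theorem 5.1 fails on a disc. The next example illustrates its second alternative.

**Example 5.3** (A gap in the set of solvable orders) Consider the gradient problem on $\mathbb R^2_+$ with
$$\varphi_1(x)=\tfrac12x_1^2+2x_1x_2+\tfrac52x_2^2-x_1-5x_2,\qquad\varphi_2(x_1,x_2)=\varphi_1(x_2,x_1).$$
Direct computation gives $f(e_1,y)=y_2(-3,1)$ and $f(e_2,y)=y_1(1,-3)$. Remark 2.2 and Theorem 3.3 show that $\Sigma=\{e_1,e_2\}$. An admissible order with leading weight $w$ has the solution $e_1$ if $w_1<\frac14$, and the solution $e_2$ if $w_1>\frac34$. It has no solution if $\frac14<w_1<\frac34$.

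## 6 Conclusion

For bifunctions affine in the test variable, with polyhedral test sets and uniqueness on faces, the continuum of admissible total orders produces at most $c_n^m$ solutions. The base $c_n$ is optimal for every number of criteria, and it also governs the corners of differentiable convex Pareto fronts over polyhedra. Under the additional condition (U2), solvability for all admissible orders forces a strong solution.

Two questions remain open. We have not determined the subexponential factor in $N(m,n)$ for fixed $n$; for $n=2$, our estimates differ by a factor of order $\sqrt m$. Also, the functions in Section 4 are not quadratic, and the optimal base for affine operators may be smaller.
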